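# The Exact $\ell_\infty$-Norm Error of Linear Mixing Systems: A Limit Law and a Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider recovering a signal $x\in\mathbb R^N$ with i.i.d. entries from $y=\Phi x+z$, where $z$ is Gaussian noise and $\Phi$ is a random matrix with proportionally many rows and about $d$ Gaussian nonzeros per column. We determine the optimal $\ell_\infty$-norm error. For every sub-Gaussian source, almost every noise level, and $d\ge(\ln N)^{10}$, including dense matrices, the best probability of meeting any error tolerance is asymptotically the same as in parallel Gaussian channels with Tanaka's noise variance. For Gaussian mixtures with a unique widest component, this gives a Gumbel law and the minimum mean error up to $o(1/\sqrt{\ln N})$. For Gaussian mixtures we also find the leading constant for every $d\to\infty$. It agrees with the decoupling prediction if and only if $d/\ln N\to\infty$.

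## I. Introduction

### A. Motivation

A large random linear system behaves, one coordinate at a time, like a scalar Gaussian channel. This *decoupling principle* determines the optimal value of error metrics that average over coordinates. The $\ell_\infty$-norm error is instead decided by events of probability about $1/N$ per coordinate, and by the dependence among them. Convergence in distribution gives no information on either.

Tan, Baron, and Dai [1] proved that a Wiener filter minimizes the mean $\ell_\infty$-norm error, to first order, for Gaussian mixtures in parallel Gaussian channels. In a remark, they invoked decoupling to transfer this result to sparse linear mixing systems of diverging degree. We ask when such a transfer is valid, how precise it is, and what replaces it when it fails.

### B. Problem setting

We observe $\Phi\in\mathbb R^{M\times N}$ and
$$y=\Phi x+z,\qquad M=\lceil\beta N\rceil,\qquad z\sim\mathcal N(0,\sigma_z^2I).\tag{1}$$
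The $x_i$ are i.i.d. from a fixed sub-Gaussian law $P$ that is not a point mass. The entries of $\Phi$ are independent. Each is $\mathcal N(0,1/d)$ with probability $d/M$ and zero otherwise, where $d\to\infty$ and $d\le M$. The choice $d=M$ is the dense Gaussian matrix. Write $a_i$ for the columns and $L=\ln N$. We study
$$S_N(t)=\sup_{\hat x}\Pr(\|\hat x-x\|_\infty\le t),\qquad \mathcal R_N=\inf_{\hat x}E\|\hat x-x\|_\infty .$$

Let $X\sim P$ and $Z\sim\mathcal N(0,1)$ be independent, and let $I_P(r)=I(X;\sqrt rX+Z)$. This function is smooth for $r>0$, and $2I_P'(r)=\mathrm{mmse}(r)$ is the scalar minimum mean squared error (see [7, Sec. III-A]). For noise variance $v$, define
$$\Psi_v(r)=I_P(r)+\tfrac\beta2\,(vr-1-\ln (vr)).$$
We assume throughout that $\Psi_{\sigma_z^2}$ has a unique global minimizer $\tau^{-2}$, with positive second derivative. Then $\tau$ solves Tanaka's equation $\tau^2=\sigma_z^2+\mathrm{mmse}(\tau^{-2})/\beta$.

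The assumption holds for almost every $\sigma_z^2$. Indeed, $\min_r\Psi_v(r)+\frac\beta2\ln v$ is concave in $v$, and the minimizer is unique wherever this function is differentiable. A degenerate minimizer makes $v$ a critical value of $r\mapsto 1/r-\mathrm{mmse}(r)/\beta$, and these values form a null set by Sard's theorem.

In the scalar channel $R=X+\tau Z$, let $\pi_q$ be the law of $X$ given $R=q$, and put
$$p_g(t)=\Pr(|g(R)-X|>t),\qquad \rho_t(q)=\inf_c\pi_q(|X-c|>t),\qquad p(t)=\inf_gp_g(t)=E\rho_t(R).$$
For $N$ parallel copies of this channel the posterior is a product, so the optimal success probability is exactly $(1-p(t))^N$.

Finally, let $f_i$ be the density of $y-a_ix_i$ given $\Phi$. The *decoupled outputs* of (1) are the statistics
$$q_i=\tau^2\,\partial_h\ln f_i(y-ha_i)\big|_{h=0}.$$

### C. Related work

Decoupling was derived by the replica method in [3], [4], and proved for sparse systems under additional conditions in [5], [6]. The earlier treatment of the $\ell_\infty$-norm error in [2] assumes that belief propagation realizes the decoupled channel.

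We use one deep result, the replica formula: for $d=M$, any $\beta>0$, and any noise variance $v>0$,
$$I(x;y\mid\Phi)/N\to\min_r\Psi_v(r).\tag{2}$$
It was proved under restrictions in [7], [8], and for sources with a finite third moment in [9, Thm. 1]. The equivalence of sparse and dense mutual information is due to Korada and Montanari [10], whose Lindeberg argument we adapt.

Posterior marginals are approximated on average in [11], and in distribution for strongly log-concave priors in [12]. These results do not resolve events of probability $1/N$. Entrywise analyses exist for particular algorithms, such as message passing [13] and box relaxation, whose number of errors has a Poisson limit [14]. Optimal orders of the $\ell_\infty$ error in sparse recovery appear in [15], and the cost of sparse matrices for support recovery in [16].

Our proofs use the cavity method [17], with Brownian couplings as in Comets and Neveu [18]. The link between differentiability of the free energy and overlap concentration is known (see [19]). We need a version with stretched-exponential failure probability.

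### D. Contributions

We prove that decoupling holds with vanishing *relative* error down to any polynomially small probability. This requires neither log-concavity nor uniqueness of the solution of Tanaka's equation. It yields the exact optimal law of the $\ell_\infty$-norm error. We then show that decoupling fails for this error at logarithmic degree, and compute the optimum there.

Section II states the results, Section III proves them, and Section IV concludes.

## II. Main Results

The first theorem covers every sub-Gaussian source and every tolerance.

**Theorem 1.** *If $d\ge L^{10}$, then*
$$\sup_{t\ge0}\big|S_N(t)-(1-p(t))^N\big|\to0 .$$
*Moreover, if $N(p_{g_N}(t_N)-p(t_N))\to0$, then $\hat x_i=g_N(q_i)$ meets the tolerance $t_N$ with probability $S_N(t_N)-o(1)$.*

Now let $P=\sum_ks_k\mathcal N(m_k,\sigma_k^2)$ be a finite mixture with $\sigma_1^2=\max_k\sigma_k^2>0$. Zero variances are allowed, so Bernoulli–Gaussian sources are included. Define
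$$\nu^2=\frac{\sigma_1^2\tau^2}{\sigma_1^2+\tau^2},\qquad g_W(q)=m_1+\frac{\sigma_1^2}{\sigma_1^2+\tau^2}(q-m_1).$$
Let $Q$ be the standard Gaussian tail function, and let $b_N$ solve $2s_1NQ(b_N)=1$.

**Theorem 2.** *Suppose $d\ge L^{10}$ and $\sigma_1^2>\sigma_k^2$ for $k\ne1$. For every $u\in\mathbb R$,*
$$S_N\big(\nu(b_N+u/b_N)\big)\to\exp(-e^{-u}).$$
*With $\gamma_E$ denoting Euler's constant,*
$$\mathcal R_N=\nu\left(\sqrt{2L}-\frac{\ln(\pi L/s_1^2)-2\gamma_E}{2\sqrt{2L}}\right)+o(L^{-1/2}).$$
*The Wiener filter $\hat x_i=g_W(q_i)$ attains both limits.*

The third theorem covers all diverging degrees. For $0<\kappa<\infty$, let
$$F_\kappa(w)=\frac w{\sigma_1^2}+\kappa\left(1-\Big(1+\frac{2w}{\kappa\tau^2}\Big)^{-1/2}\right),\tag{3}$$
and extend by continuity to $F_0(w)=w/\sigma_1^2$ and $F_\infty(w)=w/\nu^2$.

**Theorem 3.** *Let $P$ be any Gaussian mixture as above, and suppose $d\to\infty$ with $d/L\to\kappa\in[0,\infty]$. Then*
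$$\mathcal R_N=(1+o(1))\sqrt{2w_\kappa L},\qquad\text{where }F_\kappa(w_\kappa)=1.\tag{4}$$

The root $w_\kappa$ decreases strictly from $w_0=\sigma_1^2$ to $w_\infty=\nu^2$. At finite $\kappa$, the worst errors occur in columns with unusually few and unusually small entries. The optimum is approached by Wiener filters whose gain depends on the column.

**Remark.** The decoupled channel in the remark of [1] predicts the error $\nu\sqrt{2L}$ whenever the row weight $\Gamma=dN/M$ diverges with $\Gamma=o(N^{1/2})$. For our matrices, this prediction is correct if and only if $\Gamma/\ln N\to\infty$. For example, if $\sigma_1^2=1$, $\tau^2=0.01$, and $d=\ln N$, then every estimator has asymptotic error more than four times the prediction. If $\Gamma=o(\ln N)$, ignoring the measurements is optimal to first order.

## III. Proofs

An event is *negligible* if its probability is $O(N^{-D})$ for every $D$. It holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(e^{-N^c})$. Constants $c,C>0$ may change between occurrences, and $|\cdot|$ is the Euclidean norm.

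We often *average* an estimate. Suppose $EU^2\le N^C$, and $|U|\le\eta$ outside a negligible event, where $\eta\ge1/N$. By the Cauchy–Schwarz and Markov inequalities, any conditional expectation of $|U|$ is at most $2\eta$ outside a negligible event. The same holds for w.o.p. statements.

An *$(M',N')$-system* is (1) with $M'$ rows, $N'$ columns, the same entry law, and noise variance $v$. By default $v=\sigma_z^2$. Its output density given the matrix is $f$. Brackets $\langle\cdot\rangle$ average over independent posterior samples $x^1,x^2$, whose residuals are $z^l=y-\Phi x^l$. By Bayes' rule, $(x,z)$ is itself such a sample. In particular, $(\Phi,x^l,z^l)$ has the law of $(\Phi,x,z)$.

### A. Proof of Theorem 1

**Decoupling with relative error:** Consider an $(M,N-o(N))$-system, with $v$ and a number $J$ in a compact subset of $(0,\infty)$. Suppose that
$$\frac{z^1\cdot z^2}M=v^2J+O(\eta)\ \text{ w.o.p.},\qquad N^{-1/5}\le\eta\to0,\qquad \frac{d\eta^2}{L\ln^2\eta}\to\infty.\tag{5}$$
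Append $k$ independent columns $A=(a_1,\dots,a_k)$, and set
$$\Lambda(h)=f(y-Ah)/f(y),\qquad T=\nabla\ln\Lambda(0).$$
Under $\Pr_0$, the vector $y$ is the output of the original system. Under $\Pr$, the term $Ax_{1:k}$ is added, with $x_{1:k}\sim P^{\otimes k}$. In the next lemma, the scalar channel has noise variance $1/J$.

**Lemma 1.** *Assume (5), and fix $k,K,D$. There is $C$ such that the following hold with $\Delta=CL\sqrt\eta$. Here $U\approx U'$ means that each side is at most $e^\Delta$ times the other, plus $CN^{-D}$.*

*(a) Under both laws, with probability $1-O(N^{-D})$,*
$$\sup_{\|h\|_\infty\le K\sqrt L}\big|\ln\Lambda(h)-h\cdot T+J|h|^2/2\big|\le\Delta .$$
*Under $\Pr_0$, the vector $T$ is bounded in probability.*

*(b) Uniformly over measurable $G:\mathbb R^{2k}\to[0,1]$, we have $EG(x_{1:k},T/J)\approx EG(X_{1:k},R_{1:k})$, where the pairs $(X_j,R_j)$ are i.i.d.*

*(c) With probability $1-O(N^{-D})$, simultaneously for all Borel sets $\mathcal E$,*
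$$\Pr(x_{1:k}\in\mathcal E\mid y,\Phi)\approx\Big(\bigotimes_j\pi_{T_j/J}\Big)(\mathcal E).$$

**Lemma 2.** *(a) If $d/L\to\infty$, every $(M,N-o(N))$-system satisfies (5) with $J=\tau^{-2}$ and some $\eta$. (b) If $d\ge L^{10}$ and $k$ is fixed, the $(M,N-k)$-system does so with $\eta=L^{-17/4}$.*

These lemmas are proved in Sections III-E and III-F. Under the hypothesis of the theorem, they give $\Delta=O(L^{-9/8})$.

For a single appended column $j$, the statistic $T/J$ equals $q_j$. Apply (c) once with that column and once with $k$ columns. With probability $1-O(N^{-D})$, this gives $\pi_{q_j}(\mathcal E)\approx\pi_{T_j/J}(\mathcal E)$ for all $\mathcal E$, and hence $\rho_t(q_j)\approx\rho_t(T_j/J)$. By (b), uniformly in $t$,
$$E\prod_{j\le k}\rho_t(q_j)\approx p(t)^k.\tag{6}$$

**Thinning the errors:** Fix any estimator and any $\theta\in(0,1]$. Let $\mathcal E_i=\{h:|h-\hat x_i|>t\}$, so that $\pi_{q_i}(\mathcal E_i)\ge\rho_t(q_i)$. If $x_i\in\mathcal E_i$, retain this error with probability $\theta\rho_t(q_i)/\pi_{q_i}(\mathcal E_i)$, using independent randomness and the convention $0/0=0$. Let $W$ count the retained errors.

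Part (c) holds for all sets at once, so it applies to these data-dependent sets. Together with (6), it shows that any $k$ specified coordinates are all retained errors with probability $\approx(\theta p(t))^k$. Thus
$$E[W(W-1)\cdots(W-k+1)]=(1+O(\Delta))(N\theta p(t))^k+O(N^{k-D}),\tag{7}$$
uniformly over estimators, $t$, and $\theta$.

**Converse:** It suffices to treat sequences $t_N$ along which $Np(t_N)\to\lambda\in[0,\infty]$. If $\lambda<\infty$, take $\theta=1$. By (7), $W$ converges to a Poisson variable of mean $\lambda$. Success implies $W=0$, so $\limsup S_N(t_N)\le e^{-\lambda}$. If $\lambda=\infty$, we can choose $\theta$ to obtain any finite Poisson mean, so $S_N(t_N)\to0$.

For later use, Chebyshev's inequality and (7) also give
$$S_N(t)\le \frac{C}{Np(t)}+C\Delta\qquad\text{whenever }Np(t)\ge1.\tag{8}$$

**Achievability:** We may assume $\lambda<\infty$. Take $\hat x_i=g_N(q_i)$ and $\theta=1$. By (c) and then (b), the expected number of discarded errors is at most
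$$CN\big(p_{g_N}(t_N)-p(t_N)\big)+O(N^{1-D})=o(1).$$
The success probability therefore tends to $e^{-\lambda}=\lim(1-p(t_N))^N$. Suitable functions $g_N$ exist by the definition of $p$. ∎

### B. Proof of Theorem 2

**Limit law:** Given the first mixture component, the scalar posterior is Gaussian with variance $\nu^2$. Hence $p(t)\ge2s_1Q(t/\nu)$. The error of $g_W$ is $\mathcal N(0,\nu^2)$ on that component. On component $k\ne1$ it is Gaussian with variance
$$\frac{\tau^4\sigma_k^2+\sigma_1^4\tau^2}{(\sigma_1^2+\tau^2)^2}<\nu^2.$$
Thus $p(t)\sim p_{g_W}(t)\sim2s_1Q(t/\nu)$ as $t\to\infty$. At $t=\nu(b_N+u/b_N)$, both $Np(t)$ and $Np_{g_W}(t)$ tend to $e^{-u}$, and Theorem 1 applies.

**Mean error:** For any estimator, put $U=b_N(\|\hat x-x\|_\infty/\nu-b_N)\ge-b_N^2$. The function $Q(s)e^{s^2/2}$ decreases for $s\ge0$, so (8) gives
$$\Pr(U\le u)\le Ce^{-|u|/2}+C\Delta\qquad(-b_N^2\le u\le0).$$
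Since $\Delta b_N^2\to0$, the limit law and Fatou's lemma imply $\liminf EU\ge\gamma_E$ for every sequence of estimators.

For the Wiener filter, Lemma 1(b) and a union bound give $\Pr(U>u)\le Ce^{-u}+O(N^{1-D})$ for $u\ge0$. Reweighting by a Gaussian likelihood decreases the mean squared residual, so
$$q_i^2\le C|a_i|^2\int\Big|y-\sum_{j\ne i}a_jh_j\Big|^2\prod_{j\neq i}P(dh_j).$$
Hence $EU^2\le N^C$. Taking $D$ large shows that the upper tail is uniformly integrable, so $EU\to\gamma_E$. Finally, $b_N=\sqrt{2L}-\ln(\pi L/s_1^2)/(2\sqrt{2L})+o(L^{-1/2})$. ∎

### C. Proof of Theorem 3

At logarithmic degree we replace Lemma 1 by the following result, proved in Section III-G. A *side observation* is $y'=N^{-1/20}x+z'$, with independent noise $z'\sim\mathcal N(0,v'I)$ and $v'\in[1,2]$.

**Lemma 3.** *Let $d/L\to\kappa\in(0,\infty)$ and $N'=N-o(N)$.*

*(a) Given $\ell=O(L)$, the $(M,N')$-system admits a side observation with the following property. Let $u\in\mathbb R^M$ be independent of the system and supported on $\ell$ rows, with entries whose fourth moments, given the support, are bounded by a fixed constant. Then, uniformly over such $u$, the joint output density satisfies*
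$$\ln\frac{f(y+u,y')}{f(y,y')}=-\frac{|u|^2}{2\tau^2}+o_P(L).$$

*(b) Every $(M-o(N),N')$-system has a randomized estimator whose error $\delta$ satisfies, with probability $1-O(N^{-3})$,*
$$\sigma_z^2+|\delta|^2/M\le\tau^2+o(1),\qquad\|\delta\|_4^4\le CN,\qquad\|\delta\|_\infty\le C\sqrt L.$$

Throughout this subsection, $t=\sqrt{2wL}$.

**A converse inequality:** Let $w<w_\kappa$ and $B=\{1,\dots,\lceil N/L\rceil\}$. The columns outside $B$ form a system with output $y^0=y-\sum_{i\in B}a_ix_i$. If $0<\kappa<\infty$, also give the estimator the side observation of this system from Lemma 3(a), with $\ell$ chosen below. Let $\mathcal G$ be generated by the matrix and observations of this system.

Given all the data and $x_{B\setminus i}$, the law of $x_i$ is proportional to $\Lambda_i(h-x_i)P(dh)$. Here $\Lambda_i(s)=f(y^0-sa_i)/f(y^0)$, with the side observation suppressed. Let $\rho_i$ be the smaller of the masses that this law gives to $(t,\infty)$ and $(-\infty,-t)$.

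Every closed interval of length $2t$ misses one of these half-lines. Conditioning on the data and $x_{B\setminus i}$, and summing over $i$, gives for every estimator
$$1\ge\Pr(\text{exactly one error in }B)\ge E\Big[\mathbf 1\{\text{no error in }B\}\sum_{i\in B}\rho_i\Big].\tag{9}$$
Given $\mathcal G$, the $\rho_i$ are i.i.d. in $[0,1]$. We will show that, with probability tending to one,
$$E[\rho_1\mid\mathcal G]\ge N^{-F_\kappa(w)-o(1)}.\tag{10}$$
Since $F_\kappa(w)<1$, this implies $\sum_{i\in B}\rho_i\to\infty$ in probability. Then (9) yields $S_N(t)\to0$, which proves the lower bound in (4).

**Proof of (10):** First let $0<\kappa<\infty$, and put $\alpha=(1+t^2/(d\tau^2))^{-1/2}$. Change the law of $a_1$ so that it has a uniform support of size $\ell=\lfloor\alpha d\rfloor$ and $\mathcal N(0,\alpha^2/d)$ entries there. By Stirling's formula, the original law has density
$$\exp\big(-d(1-\alpha)+t^2|a_1|^2/(2\tau^2)+o(L)\big)\tag{11}$$
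relative to the new law, on columns with this support size. Under the new law, Lemma 3(a) gives
$$\ln\Lambda_1(h-x_1)=-t^2|a_1|^2/(2\tau^2)+o_P(L),\tag{12}$$
with a rate uniform in $t<|h|\le t+1$. By Fubini's theorem, with probability tending to one the remainder is $o(L)$ on at least half of each of these two intervals. On them, $P$ dominates a density of size $\exp(-t^2/(2\sigma_1^2)-o(L))$.

The normalizer $\int\Lambda_1(h-x_1)P(dh)$ has mean one, so it is at most $L$ with probability tending to one. Hence, with probability tending to one,
$$\rho_1\ge\exp\big(-t^2/(2\sigma_1^2)-t^2|a_1|^2/(2\tau^2)-o(L)\big).$$
Multiplying by (11) and taking the conditional expectation proves (10).

If $\kappa=\infty$, no change of law is needed: Lemmas 1(a) and 2(a) give (12), and $|a_1|^2\to1$ in probability. If $\kappa=0$, restrict to the event $a_1=0$. It has probability $N^{-o(1)}$, and on it $\Lambda_1\equiv1$.

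**Achievability:** Let $w>w_\kappa$ and $0<\kappa<\infty$. Fix $i$. Outside a negligible event, at least $M-\lceil L^2\rceil$ rows avoid column $i$. Apply Lemma 3(b) to that many of them to estimate $(x_j)_{j\ne i}$, and let $\delta$ be the signal minus its estimate. Subtracting the estimated interference from each row $\mu$ that meets column $i$ leaves
$$\tilde y_\mu=\Phi_{\mu i}x_i+\omega_\mu,\qquad\omega_\mu=z_\mu+\sum_{j\ne i}\Phi_{\mu j}\delta_j .$$
Given $(a_i,\delta)$, the $\omega_\mu$ and $x_i$ are independent. On the event of Lemma 3(b), uniformly for bounded $\lambda$,
$$\ln E[e^{\lambda\omega_\mu}\mid a_i,\delta]\le\frac{\lambda^2\sigma_z^2}2+\frac dM\sum_j\big(e^{\lambda^2\delta_j^2/(2d)}-1\big)\le\frac{\lambda^2}2(\tau^2+o(1)).$$

Let $a'$ be $a_i$ with all entries of magnitude above $K/\sqrt d$ set to zero. Define
$$\hat x_i=\frac{a'\cdot\tilde y}{\tau^2\Theta},\qquad\Theta=\frac1{\sigma_1^2}+\frac{|a'|^2}{\tau^2}.$$
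Then $\Theta(\hat x_i-x_i)=a'\cdot\omega/\tau^2-x_i/\sigma_1^2$. Chernoff's bound with parameter $t$ bounds the conditional probability of $|\hat x_i-x_i|>t$ by $\exp(-(1-o(1))t^2\Theta/2+O(t))$. Averaging over $a_i$ gives
$$\Pr(|\hat x_i-x_i|>t)\le\exp\Big(-\frac{wL}{\sigma_1^2}-d\big(1-Ee^{-wZ^2\mathbf 1\{|Z|\le K\}/(\kappa\tau^2)}\big)+o(L)\Big)+O(N^{-3}).$$
As $K\to\infty$, the coefficient of $-L$ in the exponent tends to $F_\kappa(w)>1$. For a large fixed $K$, a union bound therefore gives $\Pr(\|\hat x-x\|_\infty>t)\to0$.

For $\kappa=\infty$, the estimator $g_W(q_i)$ has the same property by Lemma 1(b), since $\Delta=o(L)$. For $\kappa=0$, the zero estimator has it. In each case, clip the estimate at a large multiple of $\sqrt L$. By Cauchy–Schwarz, the failure event then contributes $o(\sqrt L)$ to the mean error. ∎

### D. Mutual information and overlaps

The proofs of Lemmas 1–3 use two further facts.

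**Lemma 4.** *Deleting a column changes $I(x;y\mid\Phi)$ by $O(1)$, and replacing $d$ by $M$ changes it by $O(N/d)$. If $M'/M\to\gamma>0$ and $N'/N\to1$, then, with or without a side observation, the mutual information of the $(M',N')$-system divided by $N$ tends to*
$$\min_r\Big\{I_P(r)+\tfrac\beta2\big(vr-\gamma-\gamma\ln(vr/\gamma)\big)\Big\}.\tag{13}$$

*Proof.* By the chain rule, deleting column $i$ changes the information by at most $I(x_i;a_ix_i+z\mid a_i)\le C$. A side observation adds $O(N^{9/10})$.

For a fixed matrix, the information is, up to a constant,
$$-E\ln\int e^{-|z+\Phi(x-h)|^2/(2v)}P^{\otimes N'}(dh).$$
Its fourth derivative in $\Phi_{\mu i}$ is the expectation of a fixed polynomial in posterior moments of $z^1_\mu$ and $x_i-x_i^1$. Bayes' rule and Hölder's inequality bound it uniformly in $\Phi$. Sparse and dense entries share their first three moments, and their fourth moments are at most $3/(dM)$. Replacing entries one at a time therefore costs $O(N/d)$ in total. Rescaling (2) gives (13). ∎

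Treat a side observation as additional rows. Let $B$ be either the block of measurement rows or the block of side rows, with $|B|\asymp N$. Let $H(v)$ be the differential entropy of all outputs given $\Phi$, divided by $|B|$, as a function of the noise variance $v$ on $B$. By de Bruijn's identity and the monotonicity of Fisher information, $H$ is concave and
$$2H'(v)=\frac{E|\langle z_B^1\rangle|^2}{|B|v^2}\in[0,1/v].\tag{14}$$

**Lemma 5.** *Let $N^{-1/5}\le\epsilon\le\eta\to0$, and suppose that for both signs*
$$H(v(1\pm\epsilon)^2)-H(v)=\pm\epsilon vJ+O(\epsilon\eta).$$
*Then $z^1_B\cdot z^2_B/|B|=v^2J+O(\eta)$ w.o.p.*

*Proof.* We first show that $Y=\ln f(y)$ concentrates. For this step, scale the rows to have unit noise variance. Resample either one noise coordinate or one pair $(a_i,x_i)$, and mark the new quantities with a tilde. The residual $z^1$ changes by a vector $u$. In the second case,
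$$u=\tilde a_i(\tilde x_i-x_i^1)-a_i(x_i-x^1_i).$$
Jensen's inequality gives $\tilde Y-Y\ge-\langle z^1\cdot u+|u|^2/2\rangle$. By Bayes' rule and Hölder's inequality, the right side has $L^p$ norm at most $Cp^C$. The same then holds for $\tilde Y-Y$, which is symmetric.

Burkholder's inequality for the Doob martingale gives $\|Y-EY\|_p\le Cp^C\sqrt N$. Taking $p=N^c$ shows that $|Y-EY|\le N^{3/5}$ w.o.p.

Now let $\theta=\pm\epsilon$ and $y_\theta=y+\theta z_B$. This is the output of the system with noise variance $v(1+\theta)^2$ on $B$. Call its density $f_\theta$. By Markov's inequality, $f(y_\theta)\le e^{N^{3/5}}f_\theta(y_\theta)$ w.o.p. Concentration in both systems therefore gives, w.o.p.,
$$\ln\Big\langle e^{-\theta z_B\cdot z_B^1/v-\theta^2|z_B|^2/(2v)}\Big\rangle=\ln\frac{f(y_\theta)}{f(y)}\le-\theta vJ|B|+O(\epsilon\eta N).$$
Also $|z_B|^2=O(N)$ w.o.p. Apply Markov's inequality under $\langle\cdot\rangle$ with both signs of $\theta$. For large $C$, the set where $|z_B\cdot z_B^1/|B|-v^2J|>C\eta$ has mass at most $2e^{-\epsilon\eta N}$. Since $(z,z^1)$ has the law of $(z^2,z^1)$, the lemma follows. ∎

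### E. Proof of Lemma 1

We work under $\Pr_0$ until the change of measure below.

**Overlaps on a support:** Let $\mathcal S_j$ be the support of $a_j$, and put $(u,u')_j=d^{-1}\sum_{\mu\in\mathcal S_j}u_\mu u'_\mu$. We claim that, outside a negligible event,
$$(z^1,z^2)_j=v^2J+O(\eta),\qquad(z^1,z^1)_j=v+O(\eta).\tag{15}$$

Choose $b^2=C\ln(1/\eta)$ so that $\psi(s)=s^2\mathbf 1\{|s|>b\}$ satisfies $Ee^{\psi(z_\mu)/(4v)}\le1+\eta$. Each $z^l$ is an i.i.d. Gaussian vector independent of $\mathcal S_j$. Hence $\sum_{\mu\in\mathcal S_j}\psi(z^l_\mu)\le8vd\eta$ except with probability $e^{-d\eta}$. The same holds for the sum over all rows, with $M$ in place of $d$. These sums bound the contribution of rows where either residual exceeds $b$ in magnitude.

For the other rows, condition on the residuals and apply Bernstein's inequality to the random support. The sampled and full averages differ by at most $\eta$, except with probability $2e^{-cd\eta^2/b^4}$. This is negligible by (5), which proves (15).

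Put $\bar z=\langle z^1\rangle$ and $\xi^l=(z^l-\bar z)/v$. Averaging (15) gives, outside a negligible event,
$$(\bar z,\bar z)_j=v^2J+O(\eta),\qquad(\xi^1,\xi^2)_j=O(\eta),\qquad(\xi^1,\xi^1)_j=\tfrac1v-J+O(\eta).\tag{16}$$
Bernstein's inequality likewise gives $A^{\mathsf T}A=I+O(\eta)$.

**The likelihood:** Direct calculation gives $T_j=a_j\cdot\bar z/v$ and
$$\ln\Lambda(h)=h\cdot T-\frac{|Ah|^2}{2v}+\ln\langle e^{Ah\cdot\xi^1}\rangle.\tag{17}$$
Given the original system and the supports, the $T_j$ are independent centered Gaussians. Their variances are $J+O(\eta)$ on an event $\mathcal V$ whose complement is negligible. In particular, $T$ is bounded in probability.

Fix $\|h\|_\infty\le2K\sqrt L$. Realize the nonzero entries of $A$ as endpoints of Brownian motions, giving matrices $A_s$ for $0\le s\le1$. Let $Z_s=\langle e^{A_sh\cdot\xi^1}\rangle$, and let $\langle\cdot\rangle_s$ be the corresponding tilted average. Jensen's inequality gives $Z_s\ge1$. With $\Omega_{ll'}=\sum_jh_j^2(\xi^l,\xi^{l'})_j$, Itô's formula reads
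$$\ln Z_1=Y_1+\frac12\int_0^1\langle\Omega_{11}-\Omega_{12}\rangle_s\,ds,\qquad[Y]_1=\int_0^1\langle\Omega_{12}\rangle_s\,ds,$$
where $Y$ is a continuous local martingale.

Let $\mathcal B$ be the event that (16) fails, and put $U=L+|\Omega_{11}|+|\Omega_{12}|$. Using $Z_s\ge1$ and integrating out the Brownian motions,
$$E\langle U\mathbf 1_{\mathcal B}\rangle_s\le E\langle U\mathbf 1_{\mathcal B}\,e^{\Omega_{11}+\Omega_{22}}\rangle.$$
Since $L/d\to0$, we have $Ee^{CL(z,z)_j}\le N^{C'}$ for each fixed $C$. By Jensen's inequality, the same holds with $\xi^1$ in place of $z$. Hölder's inequality then makes the last display smaller than every power of $1/N$.

Consequently, outside a negligible event, $[Y]_1=O(L\eta)$ and the drift equals $|h|^2(1/v-J)/2+O(L\eta)$. The exponential martingale inequality gives $|Y_1|\le C_DL\sqrt\eta$ with probability $1-O(N^{-D})$. Substitution in (17) proves the estimate in (a) for this $h$.

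Take a union bound over a grid of mesh $1/N$. The function $h\mapsto\ln Z_1$ is convex, nonnegative, and $O(L)$ at the vertices of the doubled cube. It is thus $O(\sqrt L)$-Lipschitz on the original cube. This proves (a) under $\Pr_0$.

**Change of measure:** Given $x_{1:k}=h$, the data have density $\Lambda(h)$ relative to $\Pr_0$. Put $\Lambda_*(h)=e^{h\cdot T-J|h|^2/2}$. Since $\Lambda(h)$ is a conditional expectation of a Gaussian likelihood ratio, $E_0[\Lambda(h)^2\mid A]\le e^{|Ah|^2/v}$. Thus, on the cube,
$$E_0[\Lambda(h)^2;\|A\|\le2]+E_0[\Lambda_*(h)^2;\mathcal V]\le N^{C_K}.$$
The event $\|A\|>2$ is negligible under both laws. By Cauchy–Schwarz, events of $\Pr_0$-probability $O(N^{-D'})$ contribute $O(N^{-D})$ under either weight when $D'$ is large. Enlarge $K$ so that $P^{\otimes k}$ puts mass $O(N^{-3D})$ outside the cube. This proves (a) under $\Pr$.

For (b), the same bounds allow us to replace $\Lambda$ by $\Lambda_*$, restricted to $\mathcal V\cap\{|T|\le C\sqrt L\}$. There the conditional density of $T$ is $e^{O(L\eta)}$ times the $\mathcal N(0,JI)$ density. Weighting the latter by $\Lambda_*(h)$ gives $\mathcal N(Jh,JI)$, whose mass outside this ball is $O(N^{-D})$ for large $C$. Integrating over $h$ proves (b).

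For (c), the two posteriors are proportional to $\Lambda P^{\otimes k}$ and $\Lambda_*P^{\otimes k}$. By (b) and Markov's inequality, each has mass at most $N^{-D}$ outside the cube, with probability $1-O(N^{-D})$. By (a), their conditional laws on the cube agree within a factor $e^{2\Delta}$. Enlarging $C$ finishes the proof. ∎

### F. Proof of Lemma 2

For $v$ near $\sigma_z^2$, the minimizer $r(v)$ of $\Psi_v$ is unique and smooth, and $\Psi_v''\ge c$ near it. By Lemma 4 and concavity, $H$ converges locally uniformly to a function with derivative $r(v)/2$. Part (a) follows from Lemma 5 by letting $\epsilon$ and then $\eta$ tend to zero slowly enough.

Part (b) needs a rate of convergence, which we first obtain for $d=M$. Let $J_n=2H'$ for the dense $(M,n)$-system. By concavity, $J_{N-1}\to r$ uniformly near $\sigma_z^2$.

**Good noise levels:** Put $\epsilon=N^{-1/5}$. Call $v$ *good* if $J_{N-1}$ varies by at most $N^{-1/10}$ on $[v(1-\epsilon)^2,v(1+\epsilon)^2]$. Since $J_{N-1}$ is monotone and bounded, every nearby interval of length $CN^{-1/10}$ contains a good point.

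At a good point, put $J=J_{N-1}(v)$. Lemma 5 gives (5) with $\eta=N^{-1/10}$, so Lemma 1 applies with $k=1$ and $\Delta=O(N^{-c})$. Adding a column changes $H$ by $O(1/N)$, so concavity also gives $J_N(v)=J+O(N^{-1/10})$.

**An approximate fixed point:** In the $(M,N)$-system, put $\bar x=\langle x^1\rangle$. Since $z-\langle z^1\rangle=\Phi(\bar x-x)$, identity (14) gives
$$Mv(1-vJ_N)=E[z\cdot\Phi(\bar x-x)]=NE[\bar x_1\,a_1\cdot z]=NvE[\bar x_1(\ln\Lambda)'(x_1)].\tag{18}$$
The last step uses $E[a_1\cdot z\mid y,\Phi,x_1]=v(\ln\Lambda)'(x_1)$.

We have $(\ln\Lambda)''\ge-|a_1|^2/v$. Comparing values at distance $\sqrt\Delta$ in Lemma 1(a) therefore gives $(\ln\Lambda)'(x_1)=T-Jx_1+O(\sqrt\Delta)$. Let $g(q)$ be the scalar posterior mean at noise variance $1/J$. The posterior comparison in Lemma 1 gives $\bar x_1=g(T/J)+O(\Delta\sqrt L)$.

These estimates hold, and all variables in them are $O(\sqrt L)$, outside an event of probability $O(N^{-D})$. That event contributes $O(N^{-D/2})$ to the last expectation in (18), because both factors have bounded fourth moments. Lemma 1(b), applied to truncated functions, and Gaussian integration by parts now give
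$$\beta(1-vJ)=JE[g(R)(R-X)]+O(N^{-c})=J\,\mathrm{mmse}(J)+O(N^{-c}).$$
Equivalently, $\Psi_v'(J)=O(N^{-c})$. Since $J=r(v)+o(1)$ and the minimizer is nondegenerate, $J=r(v)+O(N^{-c})$. Monotonicity and the spacing of good points extend this estimate to every $v$ in a neighborhood of $\sigma_z^2$.

**Sparse matrices:** By Lemma 4, the function $H$ of the sparse $(M,N-k)$-system differs from the dense one by $O(1/d+1/N)=O(L^{-10})$. At $v=\sigma_z^2$ and $\epsilon=L^{-5}$, we obtain
$$H(v(1\pm\epsilon)^2)-H(v)=\pm\epsilon v\tau^{-2}+O(L^{-10}).$$
Lemma 5 applies with $\eta=L^{-17/4}$. Finally $d\eta^2\ge L^{3/2}$, so (5) holds. ∎

### G. Proof of Lemma 3

**Posterior geometry:** Take an $(M-o(N),N')$-system with a side observation, and call it the *base*. For (a), it consists of the $M-\ell$ rows outside the support of $u$. We may fix that support by exchangeability.

Let $\epsilon=N^{-1/5}$. By (14) and the pigeonhole principle, we can choose $v'$ so that the derivative $H'$ for the side block varies by $O(\epsilon)$ on $[v'(1-\epsilon)^2,v'(1+\epsilon)^2]$. Apply Lemma 5 to this block with $\eta=\epsilon$. The two side residuals differ by $N^{-1/20}(x^2-x^1)$, and their squared norms concentrate. Hence
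$$|x^1-x^2|^2=2MV_N+O(N^{9/10})\quad\text{w.o.p.},$$
for a bounded deterministic $V_N\ge0$. Put $\bar x=\langle x^1\rangle$ and $\delta^l=x^l-\bar x$. Averaging over one sample and then both gives, w.o.p.,
$$|\delta^1|^2/M=V_N+o(1),\qquad\delta^1\cdot\delta^2/M=o(1),\qquad\|\delta^1\|_4^4+\|\bar x\|_4^4\le CN.\tag{19}$$
The last bound follows by averaging the w.o.p. bound $\|x\|_4^4\le CN$.

**One new row:** Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density, and put $\tau_N^2=\sigma_z^2+V_N$. For an independent row $\phi$, (19) gives $\sum_jE(\phi_j\delta_j^l)^4=O(1/d)$, where the expectation is over $\phi$. Lyapunov's central limit theorem thus approximates $(\phi\cdot\delta^1,\phi\cdot\delta^2)$ by $\mathcal N(0,V_NI_2)$. Computing two moments gives, w.o.p. over the base,
$$\sup_s E_\phi\Big(\big\langle\varphi_{\sigma_z}(s-\phi\cdot\delta^1)\big\rangle-\varphi_{\tau_N}(s)\Big)^2=o(1).\tag{20}$$
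Both functions of $s$ are uniformly Lipschitz, so their difference tends to zero in probability, uniformly on compact sets.

Let $\chi(s)$ be the logarithm of their ratio. Jensen's inequality gives
$$|\chi(s)|\le C\big(1+s^2+\langle(\phi\cdot\delta^1)^2\rangle\big).$$
Consequently $E|\chi(s)|\to0$ for any random $s$ with bounded fourth moment, even if $s$ depends on $\phi$.

Take $s$ to be the new output minus $\phi\cdot\bar x$. Then $Es^2=\tau_N^2+o(1)$, so the new row adds mutual information $\frac12\ln(\tau_N^2/\sigma_z^2)+o(1)$. These increments are nonincreasing in the number of rows, because conditioning reduces entropy. Their limit can therefore be found by differentiating (13) at $\gamma=1$ and dividing by $\beta$. It equals $\frac12\ln(\tau^2/\sigma_z^2)$. Hence $\tau_N\to\tau$.

**Proof of (a):** Add the remaining rows $\phi_1,\dots,\phi_\ell$ in order, and put $\omega_\mu=y_\mu-\phi_\mu\cdot\bar x$. The conditional density of their outputs, evaluated at $y+u$, is
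$$\prod_{\mu\le\ell}\big\langle\varphi_{\sigma_z}(\omega_\mu+u_\mu-\phi_\mu\cdot\delta^1)\big\rangle_{\mu-1},$$
where $\langle\cdot\rangle_{\mu-1}$ is the base posterior reweighted by the preceding factors. By Jensen's inequality, the reweighting density is at most $e^{U_{\mu-1}}$, where
$$U_\mu=\frac1{2\sigma_z^2}\sum_{j\le\mu}\big\langle(\omega_j+u_j-\phi_j\cdot\delta^1)^2\big\rangle .$$
Since $EU_\ell=O(L)$, we have $U_\ell\le L^2$ with probability tending to one.

W.o.p. over the base, the exceptional set in (19) has posterior mass $O(e^{-N^c})$, even when weighted by $\|\delta^1\|_4^4$. Multiplication by $e^{2L^2}$ preserves this bound, with a smaller $c$. The event $U_{\mu-1}\le L^2$ does not involve row $\mu$. On it, (20) and the $L^1$ estimate therefore apply to $\langle\cdot\rangle_{\mu-1}$, uniformly in $\mu$.

The logarithm of the product is thus $\sum_\mu\ln\varphi_{\tau_N}(\omega_\mu+u_\mu)+o_P(L)$. Subtracting the same expression with $u=0$ leaves
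$$-\frac{|u|^2+2u\cdot\omega}{2\tau_N^2}+o_P(L).$$
The $\omega_\mu$ are centered, uncorrelated, of bounded variance, and independent of $u$. Hence $u\cdot\omega=O_P(\sqrt L)$, which proves (a).

**Proof of (b):** Reserve $\lceil N^{0.95}\rceil$ rows for validation, and use the rest as the base. Call a vector $\tilde x$ *good* if $|x-\tilde x|^2/M\le V_N+o(1)$ and $\|\tilde x\|_4^4\le CN$, with the bounds of (19). Then $\bar x(y,y')$ is good w.o.p. The side observation is unavailable, so we guess it.

W.o.p. over $x$ and the base measurements, a true $y'$ yields a good vector with conditional probability at least $1/2$. Its likelihood ratio against pure noise $\mathcal N(0,v'I)$ has second moment $\exp(N^{-1/10}|x|^2/v')\le e^{CN^{0.9}}$. By Cauchy–Schwarz, pure noise yields a good vector with probability at least $\frac14e^{-CN^{0.9}}$. A list of $\lceil e^{N^{0.91}}\rceil$ independent guesses therefore contains a good vector w.o.p.

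Discard candidates with $\|\tilde x\|_4^4>CN$, and clip the others at $K\sqrt L$. Choose $K$ so that $\|x\|_\infty\le K\sqrt L$ with probability $1-O(N^{-3})$. On this event, clipping increases no coordinate error. Given $x$ with $\|x\|_4^4\le CN$, each candidate and each validation row satisfy
$$E\cos(y_\mu-\phi_\mu\cdot\tilde x)=\exp\big(-\tfrac12(\sigma_z^2+|x-\tilde x|^2/M)\big)+O(1/d).$$
By Hoeffding's inequality and a union bound, all the empirical averages of these cosines are within $N^{-0.01}$ of their means w.o.p. The candidate with the largest average satisfies (b). ∎

## IV. Conclusion

For dense and moderately sparse Gaussian matrices, a linear mixing system and its decoupled channels have asymptotically the same optimal probability of meeting every $\ell_\infty$ tolerance. For Gaussian mixtures with a unique widest component, the Wiener filter applied to the decoupled outputs is optimal down to the Gumbel fluctuations. At degree $O(\ln N)$ the equivalence fails, and (3) gives the correct constant.

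These results concern statistical limits, and we do not claim that the estimators can be computed efficiently. The proofs use Gaussian noise and Gaussian nonzero matrix entries, so the general output channels of [1] remain open. The exponent $10$ in Theorems 1 and 2 has not been optimized.

## References

[1] J. Tan, D. Baron, and L. Dai, "Wiener filters in Gaussian mixture signal estimation with $\ell_\infty$-norm error," *IEEE Trans. Inf. Theory*, 2014.

[2] J. Tan and D. Baron, "Signal reconstruction in linear mixing systems with different error metrics," arXiv:1302.0321.

[3] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, 2002.

[4] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, 2005.

[5] A. Montanari and D. Tse, "Analysis of belief propagation for non-linear problems: The example of CDMA (or: How to prove Tanaka's formula)," arXiv:cs/0602028.

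[6] D. Guo and C.-C. Wang, "Random sparse linear systems observed via arbitrary channels: A decoupling principle," *Proc. IEEE ISIT*, 2007.

[7] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524.

[8] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," arXiv:1701.05823.

[9] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *PNAS*, 2019; arXiv:1708.03395.

[10] S. B. Korada and A. Montanari, "Applications of Lindeberg principle in communications and statistical learning," arXiv:1004.0557.

[11] M. Celentano, Z. Fan, L. Lin, and S. Mei, "Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models," arXiv:2311.08442.

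[12] M. Sáenz and P. Sur, "Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out," arXiv:2601.00091.

[13] Z. Bao, Q. Han, and X. Xu, "A leave-one-out approach to approximate message passing," arXiv:2312.05911.

[14] H. Hu and Y. M. Lu, "The limiting Poisson law of massive MIMO detection with box relaxation," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[15] Z. Chen, J. Li, K. Tian, and Y. Zhu, "Separating oblivious and adaptive models of variable selection," arXiv:2602.16568.

[16] W. Wang, M. J. Wainwright, and K. Ramchandran, "Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices," arXiv:0806.0604.

[17] M. Talagrand, *Mean Field Models for Spin Glasses*, vol. I, Springer, 2011.

[18] F. Comets and J. Neveu, "The Sherrington–Kirkpatrick model of spin glasses and stochastic calculus: The high temperature case," *Commun. Math. Phys.*, 1995.

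[19] H.-B. Chen and V. Issa, "Differentiability and overlap concentration in optimal Bayesian inference," arXiv:2501.08786.
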